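# Increment bounds for generalized linear models with highly correlated design, by a change of base functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of van de Geer's bound for the increments of the empirical process indexed by the convex hull of highly correlated functions. It consists of one deterministic expansion and one maximum of finitely many Rademacher sums. It gives a smaller constant and covers all radii at once. We also show that the accompanying bound for the penalized estimator is false as stated, and prove a corrected version.

## 1. Introduction

We consider linear combinations $f_\theta:=\sum_{k=1}^m\theta_k\psi_k$ of base functions $\Psi:=\{\psi_k\}_{k=1}^m$, evaluated at fixed points $x_1,\dots,x_n$. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be a Rademacher sequence. Under Assumptions A and B below, van de Geer [10, Theorem 2.1] obtains, for $m\ge4$ and $\epsilon\ge16/m$,

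$$
\mathbf E\max_{f\in\mathrm{conv}(\Psi),\ \|f\|_n\le\epsilon}\Big|\frac1n\sum_{i=1}^nf(x_i)\varepsilon_i\Big|\le20\sqrt{1+2A}\;\epsilon^s\sqrt{\frac{\log(6m)}n}.\tag{1}
$$

Her proof builds on Pollard [7] and avoids chaining. It partitions $\Psi$, samples within the cells, discretizes the cell weights, counts the resulting functions and estimates three separate terms.

Our purpose is to prove (1) in one step. We construct $2m^2$ or fewer unit vectors in which every $f_\theta$ has an expansion with small $\ell_1$ norm. The usual $\ell_1$–$\ell_\infty$ inequality is too crude for $\Psi$, but applied to these vectors it gives (1) directly.

The closest earlier argument is that of Bousquet, Koltchinskii and Panchenko [2, Theorem 1], and the idea of projecting on the span of a net is theirs. They pass to a Gaussian process, bound the projected part by the mean length of a Gaussian vector, and bound the remainder by Slepian's lemma and an entropy integral. Dalalyan, Hebiri and Lederer [3] use the same splitting for the Lasso, with a chi-square bound for one part and a union bound for the other (see also [6]). Either argument can be adapted to give (1), using two different probabilistic estimates at each fixed radius.

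What we add is to merge the two parts into a single expansion before any randomness enters. Only one elementary probabilistic estimate then remains, and it serves all radii simultaneously. The resulting weighted supremum is the one that van de Geer and Lederer [12] control through the entropy of the convex hull and an inequality for weighted empirical processes. The general principle of bounding a process by enclosing its index set in a convex hull is classical [9].

The statistical model is that of [10]. The responses $Y_1,\dots,Y_n$ are independent, $\Theta\subset\mathbf R^m$ is convex, and the loss is $\gamma_f(x,y)=\gamma(f(x),y)$. Write

$$
P_n\gamma_f:=\frac1n\sum_{i=1}^n\gamma_f(x_i,Y_i),\qquad P\gamma_f:=\mathbf EP_n\gamma_f,\qquad I(\theta):=\sum_{k=1}^m|\theta_k|.
$$

The target $\theta^*$ minimizes $P\gamma_{f_\theta}$ over $\Theta$, and $f^*:=f_{\theta^*}$. The estimator is

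$$
\hat\theta_n\in\arg\min_{\theta\in\Theta}\{P_n\gamma_{f_\theta}+\mathrm{pen}(\theta)\},\qquad \mathrm{pen}(\theta):=\lambda_n^{\frac2{2-s}}I^p(\theta),\quad p:=\frac{2(1-s)}{2-s}.\tag{2}
$$

We identify a function with its vector of values at the design points. On $\mathbf R^n$ we use the inner product $\langle u,w\rangle:=\sum_iu_iw_i/n$, its norm $\|\cdot\|_n$, and the maximum norm $\|\cdot\|_\infty$. The four assumptions of [10] are as follows.

**Assumption L.** Each $\gamma(\cdot,y)$ is convex, and $|\gamma_{f_\theta}(x,y)-\gamma_{f_{\theta'}}(x,y)|\le|f_\theta(x)-f_{\theta'}(x)|$ for all $x,y$ and all $\theta,\theta'\in\Theta$.

**Assumption M.** For some non-decreasing positive function $\sigma(\cdot)$, we have $P(\gamma_{f_\theta}-\gamma_{f^*})\ge\|f_\theta-f^*\|_n^2/\sigma^2(M)$ whenever $\theta\in\Theta$ and $\|f_\theta-f^*\|_\infty\le M$.

**Assumption A.** Every base function satisfies $\|\psi_k\|_\infty\le1$.

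**Assumption B.** There are $A\ge1$ and $0<s\le1$ such that, with $V:=2/s-2$, the covering numbers of $(\Psi,\|\cdot\|_n)$ satisfy $N(\delta,\Psi)\le A\delta^{-V}$ for $0<\delta\le1$.

Section 2 states the main result, which contains (1). Section 3 treats the estimator, for which Theorem 3.1 of [10] needs correction. The proofs are in Section 4. For (1), only Lemma 4.1 and the proof of Theorem 2.1 are needed.

## 2. Increments of the empirical process

For $w\in\mathbf R^n$, define

$$
R(w):=\sup_{\theta\in\mathbf R^m:\ \|f_\theta\|_n>0}\frac{|\langle f_\theta,w\rangle|}{\|f_\theta\|_n^s\,I^{1-s}(\theta)}.
$$

We leave aside the trivial case where all $\psi_k$ vanish on the design.

**Theorem 2.1.** *Under Assumptions A and B, for all $m\ge1$,*

$$
\mathbf ER(\varepsilon)\le\lambda_*:=2(1+\sqrt A)\sqrt{\frac{\log(2m)}n}.
$$

The definition of $R$ immediately gives the bound at any given radius.

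**Corollary 2.1.** *Under Assumptions A and B, for all $\epsilon>0$ and $M>0$,*

$$
\mathbf E\sup_{\|f_\theta\|_n\le\epsilon,\ I(\theta)\le M}|\langle f_\theta,\varepsilon\rangle|\le\lambda_*\epsilon^sM^{1-s}.
$$

Every element of $\mathrm{conv}(\Psi)$ is an $f_\theta$ with $I(\theta)=1$, and $2(1+\sqrt A)\le\sqrt6\sqrt{1+2A}$ by Cauchy–Schwarz. Hence (1) holds with $\sqrt6$ in place of $20$, and with no restriction on $\epsilon$ or $m$. Corollary 2.1 of [10] follows too.

**Remark.** We keep the logarithmic factor present in (1). Chaining and the entropy bound of [1] remove it, with a constant that depends on $V$.

For estimation we need the increments of the loss,

$$
\nu(\theta):=(P-P_n)(\gamma_{f_\theta}-\gamma_{f^*}).
$$

Since Theorem 2.1 is uniform in the radius, these can be bounded on all of $\Theta$ without peeling.

**Lemma 2.1.** *Suppose Assumptions L, A and B hold, and let $a,t>0$. With probability at least $1-2e^{-t}$, for all $\theta\in\Theta$,*

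$$
\nu(\theta)\le4\lambda_*\|f_\theta-f^*\|_n^s\,I^{1-s}(\theta-\theta^*)+a\|f_\theta-f^*\|_n^2+\frac{8t}{na}.
$$

## 3. Non-asymptotic bounds for the estimator

In this section $0<s<1$. We first recall what is asserted in [10, Theorem 3.1]. For $c\ge3$ and $\lambda_{n,0}>0$, set

$$
M_n:=2^{1/p}\,27^{-\frac s{2(1-s)}}c^{\frac1{1-s}}I(\theta^*),\qquad\sigma_n:=\sigma(M_n),\qquad\lambda_n:=c\sigma_n^s\lambda_{n,0},
$$

$$
b:=\mathrm{pen}(\theta^*),\qquad\epsilon_n:=\sqrt{54\sigma_n^2b},\qquad\tau_n:=\frac{nb}{27\sigma_n^2}.
$$

In this notation, the hypotheses of that theorem are

$$
\mathbf E\sup_{\|f_\theta-f^*\|_n\le\epsilon,\ I(\theta-\theta^*)\le M}|\nu(\theta)|\le\lambda_{n,0}\epsilon^sM^{1-s}\quad\text{for }\frac8m\le\frac\epsilon M\le1,\tag{3}
$$

$$
1\le\frac{M_n}{27\sigma_n^2\lambda_{n,0}}\le\Big(\frac m8\Big)^{2-s}.\tag{4}
$$

Its conclusion is that, with probability at least $1-e^{-\tau_n}$,

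$$
\|f_{\hat\theta_n}-f^*\|_n\le\epsilon_n,\qquad I(\hat\theta_n-\theta^*)\le M_n.\tag{5}
$$

The definitions give $\epsilon_n^{2-s}=27\sigma_n^2\lambda_{n,0}M_n^{1-s}$. The first inequality in (4) therefore implies

$$
\epsilon_n\ge27\sigma_n^2\lambda_{n,0},\qquad\tau_n=\frac{n\epsilon_n^2}{2(27\sigma_n^2)^2}\ge\frac{n\lambda_{n,0}^2}2.\tag{6}
$$

In particular, taking the maximum of $\epsilon_n$ and $27\sigma_n^2\lambda_{n,0}$, as is done in [10], changes nothing.

The proof in [10] uses convexity of the penalty. But $p<1$, so the penalty is not convex, and the conclusion can fail.

**Proposition 3.1.** *Let $0<s<1$ and $c\ge3$. There is a model satisfying Assumptions L, M, A and B, as well as (3) and (4) with the value*

$$
\lambda_{n,0}=80\sqrt{1+4A}\sqrt{\log(12m)/n}\tag{7}
$$

*used in [10], in which both inequalities in (5) fail with probability at least $1/2>e^{-\tau_n}$.*

A concave penalty cannot keep the estimator from following a large outlier, out to where the quadratic margin bound with constant $\sigma_n$ no longer holds. Where that bound does hold, we have the following result.

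**Theorem 3.1.** *Suppose Assumptions L, A and B hold. Let $\sigma,t>0$, and take any $\lambda_n\ge12\sigma^s\lambda_*$. With probability at least $1-2e^{-t}$, every $\theta\in\Theta$ such that*

$$
P_n\gamma_{f_\theta}+\mathrm{pen}(\theta)\le P_n\gamma_{f^*}+\mathrm{pen}(\theta^*)\tag{8}
$$

*and*

$$
P(\gamma_{f_\theta}-\gamma_{f^*})\ge\|f_\theta-f^*\|_n^2/\sigma^2\tag{9}
$$

*satisfies*

$$
\frac{\|f_\theta-f^*\|_n^2}{\sigma^2}+2\,\mathrm{pen}(\theta-\theta^*)\le6\,\mathrm{pen}(\theta^*)+\frac{72\sigma^2t}n.
$$

This recovers (5), with the original radii and probability, in two ways. One may strengthen the margin assumption, or one may replace the penalty by its tangent at $I(\theta^*)$.

**Corollary 3.1.** *Suppose Assumptions L, M, A and B and the first inequality in (4) hold. Let $\lambda_{n,0}\ge4\lambda_*$, which allows the value (7), and let $\lambda_n=c\sigma_n^s\lambda_{n,0}$ with $c\ge3$. With probability at least $1-e^{-\tau_n}$, the following statements hold.*

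*(i) If (9) holds with $\sigma=\sigma_n$ on $\Theta$, or just at $\hat\theta_n$, then the first inequality in (5) holds. If also $c\ge3^{1+s}$, so does the second.*

*(ii) If $c\ge3^{1+s}$, both inequalities in (5) hold with $\hat\theta_n$ replaced by any minimizer over $\Theta$ of $P_n\gamma_{f_\theta}+\lambda I(\theta)$, where $\lambda:=pb/I(\theta^*)$.*

**Remark.** The corollary uses an explicit lower bound on $\lambda_{n,0}$ in place of (3). Its condition on $c$ is met by $c\ge9$, which is also what the last display of the proof in [10] requires. Unlike (2), the estimator in (ii) has a slope that depends explicitly on $I(\theta^*)$.

## 4. Proofs

### 4.1. Preliminaries

The following standard lemma is the only probabilistic input to Theorem 2.1.

**Lemma 4.1.** *If $U$ is a finite non-empty set of vectors with $\|u\|_n=1$, then*

$$
\mathbf E\max_{u\in U}|\langle u,\varepsilon\rangle|\le\sqrt{2\log(2|U|)/n}.
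$$

*Proof.* For $t>0$ we have $\mathbf Ee^{\pm t\langle u,\varepsilon\rangle}=\prod_i\cosh(tu_i/n)\le e^{t^2/(2n)}$. Jensen's inequality gives $t\,\mathbf E\max_u|\langle u,\varepsilon\rangle|\le\log(2|U|)+t^2/(2n)$. Take $t=\sqrt{2n\log(2|U|)}$. □

The next two results are used only for Lemma 2.1, and hence for the estimator.

**Theorem 4.1** (Talagrand [8]; see also [4, Theorem 1.3]). *Let $K\subset\mathbf R^n$ be convex with $\mathbf P(\varepsilon\in K)>0$, and let $D:=\inf_{w\in K}\|\varepsilon-w\|_n$. Then*

$$
\mathbf E\exp(nD^2/8)\le1/\mathbf P(\varepsilon\in K).
$$

We use symmetrization and contraction [4] with an offset, in the manner of [5] and [13].

**Lemma 4.2.** *Suppose Assumption L holds. Let $h:\Theta\to\mathbf R$ be continuous, and let $\Phi\ge0$ be convex and non-decreasing. Then*

$$
\mathbf E\Phi\Big(\sup_{\theta\in\Theta}\{\nu(\theta)-h(\theta)\}\Big)\le\mathbf E\Phi\Big(\sup_{\theta\in\Theta}\{2\langle f_\theta-f^*,\varepsilon\rangle-h(\theta)\}\Big).
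$$

*Proof.* By continuity and monotone convergence, we may restrict $\theta$ to a finite set. Put $g_i(\theta):=(\gamma_{f_\theta}-\gamma_{f^*})(x_i,Y_i)$, and define $g_i'$ likewise from an independent copy of the responses. Take $\varepsilon$ independent of both samples. By Jensen's inequality and the symmetry of $g_i'-g_i$, the left side is at most

$$
\mathbf E\Phi\Big(\max_\theta\Big\{\frac1n\sum_i\varepsilon_i(g_i'-g_i)-h\Big\}\Big)\le\mathbf E\Phi\Big(\max_\theta\Big\{\frac2n\sum_i\varepsilon_ig_i-h\Big\}\Big).
$$

The displayed inequality follows from convexity, since the first process in braces is the average of two processes distributed as the second.

Now replace $g_i(\theta)$ by $(f_\theta-f^*)(x_i)$, one index at a time. Condition on everything except $\varepsilon_i$. Write $g:=2g_i/n$ and $v(\theta):=2(f_\theta-f^*)(x_i)/n$, and let $u(\theta)$ collect the other terms. Put $\alpha_\pm:=\max_\theta(u\pm g)$ and $\beta_\pm:=\max_\theta(u\pm v)$. Assumption L gives $|g|\le|v|$ and $|g(\theta)-g(\theta')|\le|v(\theta)-v(\theta')|$, so

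$$
\alpha_+\vee\alpha_-=\max_\theta(u+|g|)\le\beta_+\vee\beta_-,
$$

$$
\alpha_++\alpha_-=\max_{\theta,\theta'}\{u(\theta)+u(\theta')+|g(\theta)-g(\theta')|\}\le\beta_++\beta_-.
$$

For convex non-decreasing $\Phi$, these two inequalities imply $\Phi(\alpha_+)+\Phi(\alpha_-)\le\Phi(\beta_+)+\Phi(\beta_-)$. Thus no replacement decreases the expectation. □

### 4.2. Proofs for Section 2

*Proof of Theorem 2.1.* For $d=1,\dots,m$, let $\Pi_d$ minimize $\max_k\|\psi_k-\Pi\psi_k\|_n$ over the compact set of orthogonal projections $\Pi$ of rank at most $d$. Let $U$ consist of an orthonormal basis of the range of each $\Pi_d$, together with all non-zero residuals $\psi_k-\Pi_d\psi_k$, scaled to unit length. Then $|U|\le2m^2$.

By homogeneity, it suffices in the definition of $R$ to consider $I(\theta)=1$. Then $\rho:=\|f_\theta\|_n\in(0,1]$ by Assumption A. Take $d:=N(\rho^s,\Psi)\le m$, so that $d\le A\rho^{2s-2}$ by Assumption B. Every $\psi_k$ lies within $\rho^s$ of the span of the $d$ centers of a minimal cover. Hence $\|\psi_k-\Pi_d\psi_k\|_n\le\rho^s$ for all $k$.

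With $\{e_j\}$ the chosen basis of the range of $\Pi_d$, we have

$$
f_\theta=\sum_j\langle f_\theta,e_j\rangle e_j+\sum_{k=1}^m\theta_k(\psi_k-\Pi_d\psi_k).
$$

This is a linear combination of elements of $U$. Since $\sum_j\langle f_\theta,e_j\rangle^2\le\rho^2$, its coefficients have $\ell_1$ norm at most

$$
\sqrt d\,\rho+\rho^s\le(1+\sqrt A)\rho^s.
$$

Therefore $R(w)\le(1+\sqrt A)\max_{u\in U}|\langle u,w\rangle|$ for every $w\in\mathbf R^n$. Take $w=\varepsilon$ and apply Lemma 4.1, noting that $2\log(4m^2)=4\log(2m)$. □

*Proof of Lemma 2.1.* The set $K:=\{w:R(w)\le2\lambda_*\}$ is closed and convex. By Theorem 2.1 and Markov's inequality, $\mathbf P(\varepsilon\in K)\ge1/2$. Let $D$ be as in Theorem 4.1, and set

$$
h(\theta):=4\lambda_*\|f_\theta-f^*\|_n^s\,I^{1-s}(\theta-\theta^*)+a\|f_\theta-f^*\|_n^2.
$$

Writing $\varepsilon$ as a point of $K$ plus a vector of length $D$, we find for all $\theta$ that

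$$
2\langle f_\theta-f^*,\varepsilon\rangle-h(\theta)\le2D\|f_\theta-f^*\|_n-a\|f_\theta-f^*\|_n^2\le D^2/a.
$$

Lemma 4.2 with $\Phi(z)=\exp(naz/8)$, followed by Theorem 4.1, gives

$$
\mathbf E\exp\Big(\frac{na}8\sup_{\theta\in\Theta}\{\nu(\theta)-h(\theta)\}\Big)\le\mathbf E\exp(nD^2/8)\le2.
$$

Markov's inequality completes the proof. □

### 4.3. Proofs for Section 3

*Proof of Proposition 3.1.* Fix $m\ge8$ and put $A=m$. Take $n\ge m$ so large that the value (7) satisfies $54\lambda_{n,0}\le1$. Let the design points be distinct, let $\psi_k$ be the indicator of $\{x_k\}$, and take $\Theta=\mathbf R^m$ and $\gamma(z,y)=|y-z|$. Assumptions L, A and B then hold.

Choose $\theta^*$ so that $M_n=54\lambda_{n,0}$. Let $Y_i=f^*(x_i)+\xi_i$, where the independent errors $\xi_i$ take the values $0,T,-T$ with probabilities $\frac12,\frac14,\frac14$. For all $T>0$ and $z\in\mathbf R$,

$$
\mathbf E|\xi_i-z|-\mathbf E|\xi_i|\ge|z|/2.
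$$

So $\theta^*$ is the target, and Assumption M holds with $\sigma^2(M)=2(M\vee1)$. Thus $\sigma_n^2=2$, the middle term of (4) equals $1$, and $\epsilon_n=M_n\le1$. Condition (3) holds because

$$
|\nu(\theta)|\le\frac2nI(\theta-\theta^*)\le2\sqrt{m/n}\,\|f_\theta-f^*\|_n\le\lambda_{n,0}\|f_\theta-f^*\|_n.
$$

Also $e^{-\tau_n}<1/2$ by (6). None of $n$, $\theta^*$ and $\lambda_n$ depends on $T$.

The estimator minimizes the continuous coercive function $C(\theta):=P_n(\gamma_{f_\theta}-\gamma_{f^*})+\mathrm{pen}(\theta)$. Suppose $|\xi_1|=T$, which has probability $1/2$. Adding $\xi_1$ to the first coordinate of $\theta^*$ shows that

$$
C(\hat\theta_n)\le-T/n+\lambda_n^{\frac2{2-s}}(I(\theta^*)+T)^p.
$$

Since $p<1$, we can fix $T$ so large that the right side is below $-1$. On the other hand, $C(\theta)\ge-\|f_\theta-f^*\|_n$ for every $\theta$. Hence, on this event,

$$
I(\hat\theta_n-\theta^*)\ge\|f_{\hat\theta_n}-f^*\|_n>1\ge\epsilon_n=M_n.\qquad\square
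$$

*Proof of Theorem 3.1.* Work on the event of Lemma 2.1 with $a=1/(3\sigma^2)$. Put

$$
X:=\|f_\theta-f^*\|_n^2/\sigma^2,\qquad J:=\mathrm{pen}(\theta-\theta^*),\qquad b:=\mathrm{pen}(\theta^*).
$$

As $p<1$, we have $J\le\mathrm{pen}(\theta)+b$. So (8) and (9) give $X+J\le2b+\nu(\theta)$. Moreover,

$$
4\lambda_*\|f_\theta-f^*\|_n^s\,I^{1-s}(\theta-\theta^*)=\frac{4\sigma^s\lambda_*}{\lambda_n}X^{s/2}J^{1-s/2}\le\frac{X+J}3.
$$

It follows that

$$
X+J\le2b+\frac{X+J}3+\frac X3+\frac{24\sigma^2t}n,
$$

which rearranges to the assertion. □

*Proof of Corollary 3.1.* Apply Theorem 3.1 with $\sigma=\sigma_n$ and $t=2\tau_n$. By (6), $\tau_n\ge8n\lambda_*^2\ge\log2$, so $2e^{-t}\le e^{-\tau_n}$. By (4), $b>0$, and the bound of the theorem equals $6b+16b/3<12b$. On the event of the theorem, every $\theta\in\Theta$ satisfying (8) and (9) therefore has

$$
\|f_\theta-f^*\|_n<\epsilon_n,\qquad I(\theta-\theta^*)<6^{1/p}I(\theta^*).\tag{10}
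$$

The inequality $6^{1/p}I(\theta^*)\le M_n$ is equivalent to $c\ge3^{1+s}$. Since $\hat\theta_n$ satisfies (8), this proves (i).

For (ii) we use the convexity argument of [10] and [11], which now applies. Let $\check\theta$ minimize the Lasso criterion. Each $\theta$ on the segment from $\theta^*$ to $\check\theta$ satisfies

$$
P_n(\gamma_{f_\theta}-\gamma_{f^*})\le\lambda\big(I(\theta^*)-I(\theta)\big)\le\mathrm{pen}(\theta^*)-\mathrm{pen}(\theta).
$$

The first inequality uses convexity of that criterion, and the second uses concavity of $z\mapsto z^p$. Thus (8) holds along the segment.

By Assumptions A and M, (9) holds wherever $I(\theta-\theta^*)\le M_n$. In view of (10), no point of the segment can have $I(\theta-\theta^*)=M_n$. Hence $I(\check\theta-\theta^*)<M_n$, and (10) applies to $\check\theta$ itself. □
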